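# The Price of Unknown Change-Points in Nonparametric Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent observations switch between two unknown distributions, and that we must detect that they are not identically distributed. With one change-point, Zhu, Chen and Chen showed that a kernel test attains the same type-II error exponent $D^*$ as a test that is told the location. We determine how far this extends. With $m$ changes, where $1\ll m\ll n$, every level $\alpha$ test loses $(\kappa\sigma+o(1))\sqrt{nm}$ in the logarithm of its worst-case type-II error probability. The constants are explicit and the bound is attained. With $\rho n$ changes we characterize the optimal exponent, and construct one kernel test that attains it simultaneously for all $\rho$ and all pairs of distributions on a Polish space. The exponent equals $D^*$ only at $\rho=0$, and it vanishes quadratically, with an explicit constant, at a critical switching rate.

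## 1 Introduction

Off-line change detection asks whether a sequence of observations comes from a single distribution. If the sequence switches between $P$ and $Q$ at known positions, this is a two-sample problem. Zhu, Chen and Chen [1] proved that its optimal type-II error exponent is
$$D^*=\inf_R\ cD(R\|P)+(1-c)D(R\|Q),$$
where $c$ is the fraction of observations drawn from $P$. They also proved that scanning the maximum mean discrepancy (MMD) attains $D^*$ when there is one change at an unknown position [1, Theorem 6]; see also [2]. One unknown location is therefore free. This leaves open how many are free, and what the others cost.

Later work on the two-sample problem has given further optimal tests [3] and second-order terms [4] on finite alphabets, with the division into two samples known. The theory of multiple change-points concentrates on segmentation risk, detection thresholds and localization [5, 6]. Error exponents for arbitrarily varying sources [7] place no limit on switching. In our problem unlimited switching makes detection impossible, because random switching produces an i.i.d. sequence. To our knowledge, the optimal error probability between these extremes has not been determined.

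Our first goal is a sharp lower bound. We show that $m$ unknown change-points multiply the optimal type-II error probability by $\exp\{(\kappa\sigma+o(1))\sqrt{nm}\}$, even when $P$ and $Q$ are known. Here $\sigma^2$ is a variance of the log-likelihood ratio, and $\kappa$ depends only on $c$. When $\sigma>0$, this loss is of larger order than the $m\log(n/m)$ nats needed to describe the change-points.

Our second goal is an optimal nonparametric test when the number of changes is proportional to $n$. No test attains $D^*$ in this regime, yet a universally optimal test still exists. It does not search for change-points at all. It only checks whether short blocks of observations look i.i.d.

Several ingredients have precedents. Ramdas et al. [8] observed that a test designed for Markov dependence can detect a change-point. Our block statistic is a variant of the joint independence statistic of [9]. The maximization behind the square-root law is a ground-state problem for the random field Ising chain. Its unconstrained value is known for centered fields [10], and its Brownian version is the upward truncated variation [11]. Error exponents for a different detection problem were related to disordered systems in [12].

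Section 2 defines the problem and the test, and Section 3 states the main results. Section 4 applies them to find how many changes can be tolerated. Section 5 gives examples and Section 6 concludes. Complete proofs are in the appendix.

## 2 Change detection, block MMD, and test threshold

**Change detection.** Let $\mathcal X$ be a Polish space, and fix $c,\alpha\in(0,1)$. Write $P_1=P$ and $P_0=Q$. A *pattern* $s\in\{0,1\}^n$ defines the law $P_s=P_{s_1}\otimes\cdots\otimes P_{s_n}$ of the observations $z_1,\dots,z_n$. Put
$$|s|=\sum_i s_i,\qquad \operatorname{ch}(s)=\#\{i<n:s_i\ne s_{i+1}\}.$$
A test with acceptance region $\mathcal A_n$ has level $\alpha$ if $R^n(\mathcal A_n)\ge1-\alpha$ for every distribution $R$. Its type-II error probability is $\beta_n(s)=P_s(\mathcal A_n)$. Our lower bounds also hold for randomized tests, with the same proofs.

As in [1], we assume $0<D^*<\infty$, which means that $P$ and $Q$ are distinct and not mutually singular. Let $p,q$ be their densities with respect to $P+Q$. Then $D^*=-\log\int p^cq^{1-c}$, and the minimizer $R^*$ has density $r^*=e^{D^*}p^cq^{1-c}$ [13, Theorem 30]. Under $R^*$, the moment generating function of $\log(p/q)$ is finite on $[-c,1-c]$. Define
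$$\theta=\mathbf E_{R^*}\log\frac pq,\qquad \ell=\log\frac pq-\theta,\qquad \sigma^2=\mathbf E_{R^*}\ell^2 .$$
We allow $\ell=\pm\infty$, and set $\ell=0$ where $p=q=0$. On $\{pq>0\}$, the density of $P_j$ is
$$p_j=r^*\exp\{-D^*+(j-c)(\ell+\theta)\},\qquad j=0,1. \tag{1}$$

**Block MMD.** Let $k$ be a bounded continuous characteristic kernel with upper bound $K$. Put $\tilde k=(1+k)/(1+K)$, and let $\mathcal H$ be its reproducing kernel Hilbert space. This space is separable, contains the constants, and satisfies $\|f\|_\infty\le\|f\|_{\mathcal H}$. Let $d_b$ be the MMD [14] on $\mathcal X^b$ for the kernel $\prod_{i=1}^b\tilde k(x_i,y_i)$, that is, the distance between mean embeddings. The next fact is standard; compare [15].

**Lemma 1.** *The function $d_b$ is weakly continuous, and $d_b(M,M')=0$ only if $M=M'$.*

*Proof.* Continuity holds because the kernel is bounded and continuous. A finite signed measure on $\mathcal X$ that annihilates $\mathcal H$ has mass zero and $k$-embedding zero, so it vanishes. If $d_b(M,M')=0$, then $M-M'$ annihilates $f_1\otimes\cdots\otimes f_b$ for all $f_i\in\mathcal H$. By the preceding fact, the $f_i$ may be replaced one at a time by indicators of Borel sets. ∎

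**A suitable threshold.** Let $\hat R$ be the empirical measure of $z_1,\dots,z_n$. Let $\hat M_b$ be the empirical measure of the first $\lfloor n/b\rfloor$ disjoint blocks of $b$ consecutive observations. The *block kernel test* accepts if
$$d_b(\hat M_b,\hat R^{\,b})\le\frac{2b^2}{\sqrt{\alpha n}}\qquad\text{for all }2\le b\le n. \tag{2}$$
Given the Gram matrix and its row sums, the $b$-th statistic takes $O(n^2/b)$ operations. The whole test takes $O(n^2\log n)$.

**Lemma 2.** *The test (2) has level $\alpha$ for every $n$.*

*Proof.* Under $R^n$ we have $\mathbf E\,d_b^2(\hat M_b,R^b)\le1/\lfloor n/b\rfloor\le b^2/n$. Embeddings have norm at most one, so telescoping gives $d_b(\hat R^{\,b},R^b)\le b\,d_1(\hat R,R)$, whose second moment is at most $b^2/n$. The statistic in (2) thus has second moment at most $4b^2/n$. By Markov's inequality, the rejection probability is at most $\sum_{b\ge2}\alpha/b^2<\alpha$. ∎

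## 3 Main results

### 3.1 The square-root law

In this subsection $m=m_n\to\infty$ and $m/n\to0$. Consider the sets of patterns
$$\mathcal S_n=\{s:\operatorname{ch}(s)\le m,\ |s|=\lfloor cn\rfloor\}\ \subset\ \mathcal S_n'=\{s:\operatorname{ch}(s)\le m,\ \big||s|-cn\big|\le m\}.$$
Let $T_n(\xi)$ and $T'_n(\xi)$ be the maxima of $\sum_i(s_i-c)\xi_i$ over $\mathcal S_n$ and $\mathcal S'_n$, respectively. Define
$$\kappa=\Big(\min_{y\in\mathbb R}\{y\coth y-(2c-1)y\}\Big)^{1/2}.$$
Then $0<\kappa\le1$, and $\kappa=1$ for $c=1/2$. The first step is to find how well a pattern can fit pure noise.

**Proposition 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with a law that may depend on $n$ and with $\|\xi_1\|_\infty=o(\sqrt{n/m})$. If $\operatorname{Var}\xi_1\le1$, then $T'_n(\xi)\le(\kappa+o_P(1))\sqrt{nm}$. If $\operatorname{Var}\xi_1=1$, then $T_n(\xi)\ge(\kappa-o_P(1))\sqrt{nm}$.*

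The proof is in Appendix A. The proposition yields the exact price of the unknown locations.

**Theorem 1.** *Let $m\to\infty$ and $m/n\to0$.*

*(a) Every sequence of level $\alpha$ tests, even one that depends on $P$ and $Q$, satisfies*
$$\max_{s\in\mathcal S_n}\log\beta_n(s)\ge-nD^*+(\kappa\sigma-o(1))\sqrt{nm}.$$

*(b) Some sequence of level $\alpha$ tests satisfies*
$$\max_{s\in\mathcal S'_n}\log\beta_n(s)\le-nD^*+(\kappa\sigma+o(1))\sqrt{nm}.$$

*(c) One sequence of level $\alpha$ tests, depending only on $\alpha$, $c$, $(m_n)$ and $k$, satisfies the bound in (b) for all mutually absolutely continuous pairs with $\log(p/q)\in\mathcal H$.*

*Proof.* A level $\alpha$ test must accept most samples from $R^*$. By Proposition 1 and (1), each such sample has an unusually high likelihood under some pattern, and there are only $e^{o(\sqrt{nm})}$ patterns. This gives (a). For (b) and (c) we apply $T'_n$ to approximations of $\ell$, with a threshold that adapts to the unknown null variance. See Appendix B. ∎

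### 3.2 Exponent of the block kernel test

We now allow a linear number of changes. For $\rho\ge0$, call patterns $s^{(n)}\in\{0,1\}^n$ a *$\rho$-sequence* if
$$|s^{(n)}|/n\to c\qquad\text{and}\qquad\limsup_n\operatorname{ch}(s^{(n)})/n\le\rho.$$

Let $M$ be the law of a pair $(U,Z)\in\{0,1\}^b\times\mathcal X^b$. Write $\pi$ for the law of $U$ and $M_u$ for the law of $Z$ given $U=u$, and put
$$J(M)=\sum_u\pi(u)D(M_u\|P_u).$$
Call $M$ *$\rho$-admissible* if
$$Z\sim R^b\text{ for some }R,\qquad \mathbf E|U|=cb,\qquad \mathbf E\operatorname{ch}(U)\le\rho b.$$
Define
$$D_{\rho,b}=\frac1b\inf\{J(M):M\text{ is }\rho\text{-admissible}\},\qquad D^*_\rho=\sup_{b\ge2}D_{\rho,b}.$$
Taking $U_1=\dots=U_b$ independent of $Z\sim(R^*)^b$ shows that $D^*_\rho\le D^*$. In general the pattern may depend on the i.i.d. sample that it imitates, and this is what lowers the exponent.

**Theorem 2.** *For every $\rho\ge0$ and every $\rho$-sequence, the block kernel test satisfies*
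$$\liminf_{n\to\infty}-\frac1n\log\beta_n(s^{(n)})\ge D^*_\rho .$$

*Proof.* We group the blocks by their patterns and apply Sanov's theorem to the groups. Acceptance forces the mixture of their empirical measures to be nearly a product measure, which is the first admissibility condition. See Appendix C. ∎

### 3.3 Optimal exponent

**Theorem 3.** *For every $\rho\ge0$ and every sequence of level $\alpha$ tests, even one that depends on $P,Q,c,\rho$, there is a $\rho$-sequence with*
$$\limsup_{n\to\infty}-\frac1n\log\beta_n(s^{(n)})\le D^*_\rho .$$
*Moreover, $D_{\rho,b}\to D^*_\rho$ as $b\to\infty$, and*
$$D^*_{\rho+1/b}\le D_{\rho,b}\le D^*_\rho. \tag{3}$$

*Proof.* Independent copies of an admissible law produce a random pattern together with an exactly i.i.d. sample. We apply the change of measure from Stein's lemma, as in [1, Theorem 5], to this joint law. See Appendix D. ∎

Thus $D^*_\rho$ is the optimal worst-case exponent. The test (2) attains it without using $P$, $Q$, $c$ or $\rho$.

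### 3.4 Discussions

**The maximum partition test.** The test of [1] cannot replace (2). Let $c=1/2$, and let $P$ and $Q$ alternate in runs of length $\lceil n^{1/4}\rceil$. At any split in the search interval of [1], the expected embeddings of the two sides differ by $O(n^{-3/4})$. By Doob's inequality the fluctuations are uniformly $O_P(n^{-1/2})$, while the threshold has order $\sqrt{\log n/n}$. That test therefore has $\beta_n\to1$. By Theorem 4 below, the test (2) has exponent $D^*$ on the same sequence.

**Unknown distributions.** On a finite alphabet, $\mathcal H$ contains every function. Theorem 1(c) then says that, for distributions of full support, not knowing $P$ and $Q$ costs nothing even at second order. In the two-sample problem, by contrast, the second-order term of the universal tests in [4] grows with the alphabet size. We do not claim (c) for log-likelihood ratios outside $\mathcal H$, nor that (2) is second-order optimal.

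## 4 Application to the tolerable number of changes

An i.i.d. Bernoulli$(c)$ pattern switches at rate $\rho_c=2c(1-c)$. Put
$$\chi=c(1-c)\int\frac{(p-q)^2}{cp+(1-c)q}\in(0,1).$$

**Theorem 4.** *The nonincreasing function $\rho\mapsto D^*_\rho$ has the following properties.*

*(a) $D^*_0=D^*$, and $D^*_\rho=D^*-(\kappa\sigma+o(1))\sqrt\rho$ as $\rho\downarrow0$.*

*(b) $D^*_\rho<D^*$ for every $\rho>0$.*

*(c) $D^*_\rho=0$ if and only if $\rho\ge\rho_c$. As $\rho\uparrow\rho_c$,*
$$D^*_\rho=(1+o(1))\,\frac{\chi^2}{2(1-\chi^2)}\Big(1-\frac\rho{\rho_c}\Big)^2 .$$

*Proof.* Part (a) combines Theorems 1–3, and implies (b) when $\sigma>0$. A direct construction handles $\sigma=0$. Part (c) follows by expanding $J$ around an i.i.d. pattern. See Appendix E. ∎

Consequently, *the two-sample exponent $D^*$ can be attained against all pattern sequences with $|s|/n\to c$ and at most $m_n$ changes if and only if $m_n=o(n)$.* Sufficiency follows from Theorem 2 and part (a). For necessity, choose $\rho>0$ with $m_n\ge2\rho n$ infinitely often, and apply Theorem 3 and part (b) along those $n$.

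## 5 Examples

We evaluate the constants in two cases with $c=1/2$.

**Gaussian means.** Let $P$ and $Q$ be normal with identity covariance and means at distance $\Delta$. Then $D^*=\Delta^2/8$ and $\sigma=\Delta$, so the optimal worst-case error probability is
$$\exp\{-n\Delta^2/8+(1+o(1))\Delta\sqrt{nm}\}.$$
The first experiment in [1] has $\Delta^2=9/8$. At one change per thousand observations, the leading correction $\Delta\sqrt\rho$ is about 24% of $D^*$.

**Coin flips.** Let $P$ and $Q$ be Bernoulli with means $(1\pm\Delta)/2$. Then
$$D^*=-\tfrac12\log(1-\Delta^2),\qquad\sigma=\log\frac{1+\Delta}{1-\Delta},\qquad\chi=\Delta^2.$$
As $\rho\uparrow1/2$, the exponent is asymptotic to $\Delta^4(1-2\rho)^2/(2-2\Delta^4)$.

## 6 Conclusion

The optimality of kernel change detection extends from one change-point to any sublinear number without loss in the exponent, and no further. The loss is $(\kappa\sigma+o(1))\sqrt{nm}$ in the logarithm of the error probability. For a linear number of changes, a single block kernel test attains the best exponent that remains. We have explicit expansions of this exponent at both ends of its range. In between we have a variational formula and the bounds (3), but no closed form.

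## References

[1] S. Zhu, B. Chen, Z. Chen. Exponentially consistent kernel two-sample tests. arXiv:1802.08407, 2018.

[2] S. Zhu, B. Chen, Z. Chen, P. Yang. Asymptotically optimal one- and two-sample testing with kernels. *IEEE Trans. Inf. Theory* 67, 2021.

[3] A. Grootveld, B. Chen, V. Gandikota. Asymptotically optimal tests for one- and two-sample problems. arXiv:2601.11727, 2026.

[4] K. V. Harsha, J. Ravi, T. Koch. Second-order asymptotics of two-sample tests. arXiv:2601.09196, 2026.

[5] S. Arlot, A. Celisse, Z. Harchaoui. A kernel multiple change-point algorithm via model selection. *JMLR* 20, 2019.

[6] N. Verzelen, M. Fromont, M. Lerasle, P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51, 2023.

[7] F.-W. Fu, S.-Y. Shen. Hypothesis testing for arbitrarily varying source with exponential-type constraint. *IEEE Trans. Inf. Theory* 44, 1998.

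[8] A. Ramdas, J. Ruf, M. Larsson, W. Koolen. Testing exchangeability: fork-convexity, supermartingales, and e-processes. arXiv:2102.00630, 2021.

[9] N. Pfister, P. Bühlmann, B. Schölkopf, J. Peters. Kernel-based tests for joint independence. *J. R. Stat. Soc. B* 80, 2018.

[10] O. Collin. Further results on the free energy of the random field Ising chain in the case of centered disorder. arXiv:2511.18912, 2025.

[11] R. Łochowski, P. Miłoś. On truncated variation, upward truncated variation and downward truncated variation for diffusions. *Stochastic Process. Appl.* 123, 2013.

[12] A. Agaskar, Y. M. Lu. Optimal detection of random walks on graphs: performance analysis via statistical physics. Preprint, 2015.

[13] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory* 60, 2014.

[14] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR* 13, 2012.

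[15] Z. Szabó, B. Sriperumbudur. Characteristic and universal tensor product kernels. *JMLR* 18, 2018.

[16] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

## Appendix

In Appendices A and B, put $L=\sqrt{n/m}\to\infty$. Then $n/L^2=m$ and $mL=n/L=\sqrt{nm}$.

### A Proof of Proposition 1

We first replace the two constraints by penalties. Let $\operatorname{run}(s)$ be the number of runs of ones in $s$, so that
$$\operatorname{ch}(s)\le2\operatorname{run}(s)\le\operatorname{ch}(s)+2.$$
For fixed $a\in\mathbb R$ and $g>0$, define
$$x_i=\frac{\xi_i}L+\frac a{L^2},\qquad F(a,g)=\max_{s\in\{0,1\}^n}\Big\{\sum_is_ix_i-g\operatorname{run}(s)\Big\},\qquad\Psi(a,g)=\frac a{1-e^{-2ag}},$$
with $\Psi(0,g)=1/(2g)$. The next lemma is the triangular-array form of limits known from [10, 11]. It does not require $m$ to be an integer.

**Lemma 3.** *If $\operatorname{Var}\xi_1=1$, then $F(a,g)/m\to\Psi(a,g)$ in probability. If $\operatorname{Var}\xi_1\le1$, then $F(a,g)/m\le\Psi(a,g)+o_P(1)$.*

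*Proof.* Since $F$ is 1-Lipschitz in each $x_i$, the Efron–Stein inequality gives $\operatorname{Var}F\le m$. It therefore suffices to study $\mathbf EF$. Since $F$ is convex in $x$, adding independent symmetric variables $\pm\sqrt{1-\operatorname{Var}\xi_1}$ to the $\xi_i$ cannot decrease $\mathbf EF$. We may thus assume unit variance.

Let $V_i$ be the maximum over patterns of length $i$. Let $V_i+w_i$ be the same maximum when a run ending at position $i$ is not charged. Then $V_0=w_0=0$. Among patterns with $s_i=1$, the best value with the last run uncharged is $V_{i-1}+w_{i-1}+x_i$. Among patterns with $s_i=0$, the best value is $V_{i-1}$. With
$$e_i^+=(w_{i-1}+x_i-g)_+,\qquad e_i^-=(-w_{i-1}-x_i)_+,$$
it follows that
$$V_i=V_{i-1}+e_i^+,\qquad w_i=w_{i-1}+x_i-e_i^++e_i^-\in[0,g].$$
In particular, $F=\sum_ie_i^+$ and $\sum_ie_i^-=F+w_n-\sum_ix_i$.

Choose $h$ with $h'(w)=(1-e^{-2aw})/(1-e^{-2ag})$, or $h'(w)=w/g$ if $a=0$. Then
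$$h'(0)=0,\qquad h'(g)=1,\qquad\tfrac12h''+ah'=\Psi(a,g).$$
Put $\eta=(1+\|\xi_1\|_\infty)/L\to0$, so that $e_i^\pm\le|x_i|=O(\eta)$. Taylor's formula gives
$$h(w_{i-1}+x_i)=h(w_i)+e_i^++O\big(\eta(e_i^++e_i^-)\big).$$
Since $x_i$ is independent of $w_{i-1}$, it also gives
$$\mathbf E[h(w_{i-1}+x_i)-h(w_{i-1})]=\frac{\Psi(a,g)+O(\eta)}{L^2}.$$
Summing over $i$ and using $\mathbf E\sum_ix_i=am$, we obtain
$$(1+O(\eta))\,\mathbf EF=m\Psi(a,g)+O(1+\eta m).\qquad∎$$

**Choice of penalties.** Write $\Psi(a,g)=\phi(ag)/g$, where $\phi(y)=(y\coth y+y)/2$. Let $y$ attain the minimum that defines $\kappa$. Then $\phi'(y)=c$ and $\phi(y)-cy=\kappa^2/2$. At $g=\kappa$ and $a=y/\kappa$ we have
$$\partial_a\Psi=c,\qquad\partial_g\Psi=-\tfrac12,\qquad\Psi-ac+g/2=\kappa. \tag{4}$$

**Upper bound.** Every pattern satisfies
$$\frac{\sum_is_i\xi_i}{\sqrt{nm}}\le\frac{F(a,g)}m-a\frac{|s|}n+g\frac{\operatorname{run}(s)}m. \tag{5}$$
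By Lemma 3 and (4), the right side is at most $\kappa+o_P(1)$ uniformly on $\mathcal S'_n$. Also $\sum_i\xi_i=O_P(\sqrt n)=o_P(\sqrt{nm})$. This proves the bound on $T'_n$.

**Lower bound.** Let $\hat s$ attain $F(a,g)$. For all $a'$ and $g'>0$,
$$\frac{F(a',g')-F(a,g)}m\ge(a'-a)\frac{|\hat s|}n-(g'-g)\frac{\operatorname{run}(\hat s)}m.$$
Apply Lemma 3 at $(a,g)$, $(a\pm\epsilon,g)$ and $(a,g\pm\epsilon)$, and let $\epsilon\downarrow0$. By (4), $|\hat s|/n\to c$ and $\operatorname{run}(\hat s)/m\to1/2$ in probability. Equality holds in (5) at $\hat s$, so $\sum_i\hat s_i\xi_i=(\kappa+o_P(1))\sqrt{nm}$.

It remains to meet the constraints exactly. Suppose that $|\hat s|$ exceeds $\lfloor cn\rfloor$ by $d=o_P(n)$. List the positions of the ones cyclically. By averaging, some $d$ consecutive entries of this list have $\xi$-sum at most
$$\frac d{|\hat s|}\sum_i\hat s_i\xi_i=o_P(\sqrt{nm}).$$
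Set these entries to zero. This overwrites one interval, or a prefix and a suffix, so it adds at most two changes.

If $|\hat s|$ is too small by $d$, list the zeros instead. Their total $\xi$-sum is $O_P(\sqrt{nm})$, so some $d$ consecutive entries have sum at least $-o_P(\sqrt{nm})$. Set these entries to one.

The resulting pattern has $\lfloor cn\rfloor$ ones and at most $(1+o_P(1))m$ changes. Running the construction with $(1-\delta)m$ in place of $m$ therefore gives a member of $\mathcal S_n$ with probability tending to one. Hence $T_n(\xi)\ge(\kappa\sqrt{1-\delta}-o_P(1))\sqrt{nm}$ for every $\delta\in(0,1)$. ∎

### B Proof of Theorem 1

Let $B=\sqrt L$, and let $\ell_B$ be $\ell$ clipped to $[-B,B]$. For a function $f$, write $f(z)$ for the vector $(f(z_i))_{i\le n}$.

**Part (a).** By (1),
$$\sum_{s\in\mathcal S_n}\beta_n(s)\ge e^{-nD^*-|\theta|}\;\mathbf E_{(R^*)^n}\Big[\mathbf 1_{\mathcal A_n}e^{T_n(\ell(z))}\Big]. \tag{6}$$
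We claim that $T_n(\ell(z))\ge(\kappa\sigma-o_P(1))\sqrt{nm}$ under $(R^*)^n$. If $\sigma=0$, then $\ell=0$ almost surely and the claim is trivial. Otherwise,
$$\mathbf E\sum_i|\ell-\ell_B|(z_i)\le n\,\mathbf E\ell^4/B^3=o(\sqrt{nm}).$$
Moreover, $\operatorname{Var}\ell_B\to\sigma^2$, and centering $\ell_B$ changes $T_n$ by $O(1)$. Proposition 1, applied to the standardized $\ell_B$, proves the claim.

Since $(R^*)^n(\mathcal A_n)\ge1-\alpha$, the expectation in (6) is at least $\exp\{(\kappa\sigma-o(1))\sqrt{nm}\}$. Finally,
$$\log|\mathcal S_n|\le\log2+m\log(en/m)=o(\sqrt{nm}).$$
Dividing (6) by $|\mathcal S_n|$ proves (a).

**A family of tests.** Fix $\tau,\delta>0$, and let $f=f_n$ satisfy $\|f\|_\infty=o(L)$. Consider the test that accepts if
$$T'_n(f(z))\le\lambda\sum_i\big(f(z_i)^2+\tau^2\big),\qquad\lambda=\frac{\kappa+\delta}{2\tau L}. \tag{7}$$
Its type-I error probability tends to zero uniformly over the null distribution. To see this, take any sequence $R=R_n$ and put
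$$\omega=\frac{\mathbf E_Rf^2+\tau^2}{2\tau}\ge\max\{(\mathbf E_Rf^2)^{1/2},\ \tau/2\}.$$
Proposition 1 applies to $\xi_i=(f(z_i)-\mathbf E_Rf)/\omega$. The left side of (7) is therefore at most
$$\omega T'_n(\xi)+m\|f\|_\infty\le(\kappa+o_P(1))\,\omega\sqrt{nm}.$$
The right side has mean $(\kappa+\delta)\omega\sqrt{nm}$ and standard deviation at most $\lambda\sqrt n\,\|f\|_\infty\omega=o(\omega\sqrt n)$. So (7) holds with probability tending to one.

**Part (b).** Use (7) with $f=\ell_B$ and $\sigma<\tau\le\sigma+\delta$. For $s\in\mathcal S'_n$, Markov's inequality gives
$$\beta_n(s)\le e^{\lambda n\tau^2}\prod_i\mathbf E_{P_{s_i}}\exp\{\lambda\ell_B^2-(s_i-c)\ell_B\}. \tag{8}$$
Note that $\lambda B^2$ is constant. For a factor with $s_i=1$, we split the expectation into three parts.

- By (1) and $\mathbf E_{R^*}\ell^4<\infty$, the set $\{|\ell|\le B\}$ contributes at most $e^{-D^*+(1-c)\theta}(1+\lambda\sigma^2+O(\lambda^2))$.
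- The set $\{\ell>B\}$ contributes $O(e^{-(1-c)B})=o(\lambda)$.
- The set $\{\ell<-B\}$ has $P$-measure at most $e^{\theta-B}$, so it contributes $O(e^{-cB})=o(\lambda)$.

The case $s_i=0$ is symmetric. Each factor is thus at most $\exp\{-D^*+(s_i-c)\theta+\lambda\sigma^2+o(\lambda)\}$, and
$$\log\beta_n(s)\le-nD^*+|\theta|m+n\lambda(\tau^2+\sigma^2+o(1))\le-nD^*+\big((\kappa+\delta)(\sigma+\delta)+o(1)\big)\sqrt{nm}. \tag{9}$$
Now let $\delta\downarrow0$ sufficiently slowly with $n$. For the finitely many $n$ at which the level is not yet met, always accept.

**Part (c).** Put $\Phi(x)=\tilde k(x,\cdot)$ and
$$\Xi=\max_{s\in\mathcal S'_n}\Big\|\sum_i(s_i-c)\Phi(z_i)\Big\|_{\mathcal H}.$$
We first show that $\mathbf E\,\Xi\le C\sqrt{nm}$ under every null distribution, for an absolute constant $C$.

Replacing $\Phi(z_i)$ by its centered version $\zeta_i$ costs at most $m$, and $\mathbf E\|\sum_i\zeta_i\|\le\sqrt n$. It thus suffices to bound $\max_s\|\sum_is_i\zeta_i\|$. Choose $j_0$ with $2^{j_0}\le n/m<2^{j_0+1}$. The support of any $s\in\mathcal S'_n$ is a disjoint union of dyadic intervals of lengths $2^j$ with $j\le j_0$, using at most $2m$ intervals of each length.

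For an interval $I$ of length $2^j$ we have $\mathbf E\|\sum_{i\in I}\zeta_i\|^4=O(4^j)$. By Hölder's inequality, the intervals of this length contribute at most
$$(2m)^{3/4}\Big(\sum_{I}\Big\|\sum_{i\in I}\zeta_i\Big\|^4\Big)^{1/4},$$
where the outer sum runs over all dyadic intervals of length $2^j$ in $\{1,\dots,n\}$. This bound does not depend on $s$, and its mean is $O(m^{3/4}(n2^j)^{1/4})$. Summing over $j\le j_0$ gives $O(\sqrt{nm})$.

Now enumerate the tests (7) in which $\tau$ and $\delta$ are rational and $f$ belongs to a fixed countable dense subset of $\mathcal H$. Accept if $\Xi\le(2C/\alpha)\sqrt{nm}$ and the first $j_n$ of these tests accept. If $j_n\to\infty$ slowly enough, this test has level $\alpha$.

Suppose that $\ell\in\mathcal H$. Fix rationals $\delta>0$ and $\tau\in(\sigma,\sigma+\delta]$. Given $\epsilon\in(0,1)$, choose $f$ in the dense set with $\|f-\ell\|_{\mathcal H}\le\epsilon$. For large $n$, acceptance implies that every $s\in\mathcal S'_n$ satisfies
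$$\sum_i(s_i-c)\ell(z_i)\le T'_n(f(z))+\epsilon\,\Xi\le\lambda\sum_i(\ell(z_i)^2+\tau^2)+C'\epsilon\sqrt{nm},$$
where $C'$ does not depend on $\epsilon$ or $n$. Since $\ell$ is bounded, $\ell_B=\ell$ eventually. The argument for (8) then gives (9) with the additional term $C'\epsilon\sqrt{nm}$. Let $\epsilon\downarrow0$ and then $\delta\downarrow0$. ∎

### C Proof of Theorem 2

We use Sanov's theorem together with the product rule for large deviations [16, Theorem 6.2.10 and Exercise 4.2.7]. The two-sample case is [1, Theorem 2].

**Lemma 4.** *Take finitely many independent i.i.d. samples on a Polish space, with laws $P_u$ and sizes $N_u$, where $N_u/N\to\pi(u)>0$ as $N\to\infty$. For every weakly closed set $\Gamma$, the probability $p_N$ that their vector of empirical measures lies in $\Gamma$ satisfies*
$$\liminf-\frac1N\log p_N\ge\inf_{(M_u)\in\Gamma}\sum_u\pi(u)D(M_u\|P_u).$$
*The function being minimized has compact sublevel sets.*

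Fix $b\ge2$ and put $N=\lfloor n/b\rfloor$. Pass to a subsequence that realizes the lower limit in the theorem, and along which the empirical distribution of the $N$ blocks of $s^{(n)}$ converges to some $\pi$. Then $\mathbf E_\pi|U|=cb$ and $\mathbf E_\pi\operatorname{ch}(U)\le\rho b$.

Consider vectors $(M_u)$ of laws on $\mathcal X^b$, indexed by the support of $\pi$. Let $\bar M=\sum_u\pi(u)M_u$, let $\bar R$ be the average of the $b$ marginals of $\bar M$, and put
$$\Lambda((M_u))=d_b(\bar M,\bar R^{\,b}).$$
By Lemma 1, $\Lambda$ is continuous. When $\Lambda=0$, the law formed from $\pi$ and $(M_u)$ is $\rho$-admissible.

The data blocks with pattern $u$ are i.i.d. with law $P_u$. When the $M_u$ are their empirical measures, $\bar M$ and $\bar R$ differ from $\hat M_b$ and $\hat R$ by a deterministic $o(1)$ in total variation. Since the threshold in (2) tends to zero for fixed $b$, acceptance implies $\Lambda\le\epsilon$ for any fixed $\epsilon>0$ and all large $n$. Lemma 4 gives
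$$\liminf-\frac1n\log\beta_n(s^{(n)})\ge\frac1b\inf_{\Lambda\le\epsilon}\sum_u\pi(u)D(M_u\|P_u).$$
By compactness of the sublevel sets, the infimum increases to the infimum over $\{\Lambda=0\}$ as $\epsilon\downarrow0$. The latter is at least $bD_{\rho,b}$. Taking the supremum over $b$ completes the proof. ∎

### D Proof of Theorem 3

Fix $b\ge2$ and $\epsilon>0$. Choose a $\rho$-admissible $M$ with $J(M)\le b(D_{\rho,b}+\epsilon)$. Let $W$ be the law under which $U\sim\pi$ and $Z\sim P_U$ given $U$. Then $J(M)=D(M\|W)<\infty$.

Put $N=\lceil n/b\rceil$. Given $N$ pairs $(U,Z)$, concatenate them and let $(S,z)$ be the first $n$ coordinates. Let $G_n$ be the event that $z\in\mathcal A_n$, that
$$\big||S|/n-c\big|\le\epsilon,\qquad\operatorname{ch}(S)\le(\rho+1/b+\epsilon)n, \tag{10}$$
and that $\log(dM^N/dW^N)\le n(D_{\rho,b}+2\epsilon)$.

Under $M^N$ the sample $z$ is i.i.d., so it is accepted with probability at least $1-\alpha$. Concatenation adds at most one change per block, so the other conditions hold with probability tending to one by the law of large numbers. Hence
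$$W^N(G_n)\ge(1-\alpha-o(1))\,e^{-n(D_{\rho,b}+2\epsilon)}.$$
Under $W^N$, the law of $z$ given $S$ is $P_S$. So $W^N(G_n)$ is at most the largest value of $\beta_n(s)$ among patterns satisfying (10). For all large $n$, one such pattern has
$$-\frac1n\log\beta_n(s)\le D_{\rho,b}+3\epsilon.$$

First let $\epsilon\downarrow0$ slowly with $n$, keeping $b$ fixed. This gives a $(\rho+1/b)$-sequence along which the upper limit is at most $D_{\rho,b}$. Applying this to the test (2) and using Theorem 2 proves (3).

Next let $b\to\infty$ slowly as well, along a subsequence that realizes $\liminf_bD_{\rho,b}$. This gives a $\rho$-sequence with upper limit at most $\liminf_bD_{\rho,b}\le D^*_\rho$, which is the first assertion. Applying it to (2) shows that $\liminf_bD_{\rho,b}\ge D^*_\rho$, so $D_{\rho,b}\to D^*_\rho$. ∎

### E Proof of Theorem 4

**Part (a).** Theorem 1 holds for every sequence with $m_n\to\infty$ and $m_n/n\to0$. So for each $\epsilon>0$ there is $\delta>0$ with the following property. Whenever $1/\delta\le m\le\delta n$, the minimax values of $\log\beta_n$ over $\mathcal S_n$ and over $\mathcal S'_n$ are both within $\epsilon\sqrt{nm}$ of $-nD^*+\kappa\sigma\sqrt{nm}$.

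For $0<\rho<\delta$, take $m=\lfloor\rho n\rfloor$. Members of $\mathcal S_n$ form $\rho$-sequences, so Theorem 2 gives
$$D^*_\rho\le D^*-(\kappa\sigma-\epsilon)\sqrt\rho.$$
For $0\le\rho<\rho'<\delta$, take $m=\lfloor\rho'n\rfloor$. Every $\rho$-sequence eventually lies in $\mathcal S'_n$, so Theorem 3 gives
$$D^*_\rho\ge D^*-(\kappa\sigma+\epsilon)\sqrt{\rho'}.$$
Letting $\rho'\downarrow\rho$ proves both assertions.

**Part (b).** If $\sigma>0$, use (a) and monotonicity. If $\sigma=0$, then $p/q$ is constant almost everywhere on $\{pq>0\}$. Since $P\ne Q$, one of the two measures charges the complement of this set. By symmetry, assume that $A=\{q=0\}$ has $P(A)>0$.

Fix $b\ge2$ with $1/b\le\rho$. Draw $Z\sim R^b$, where $R=(1-\epsilon)R^*+\epsilon P(\cdot\mid A)$ has density $r$. If some $Z_i$ lies in $A$, let $U$ be all ones. Otherwise let $U$ be all ones with probability $c'$ and all zeros with probability $1-c'$. Here $c'=c+O(\epsilon)$ is chosen so that $\mathbf E|U|=cb$. The resulting law $M$ is $0$-admissible, and
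$$J(M)=I(U;Z)+\sum_i\mathbf E\log\frac{r(Z_i)}{p_{U_i}(Z_i)}.$$
With $h_2$ the binary entropy, the mutual information is $h_2(c)-(1-\epsilon)^bh_2(c')=O(\epsilon)$.

The event $Z_i\in A$ contributes $\epsilon\log(\epsilon/P(A))$ to the $i$-th summand. Given $Z_i\notin A$, the variable $Z_i$ has law $R^*$ and is independent of $U$, and $U_i=1$ with probability $c+O(\epsilon)$. Therefore
$$J(M)/b=D^*+\epsilon\log\epsilon+O(\epsilon)<D^*$$
for small $\epsilon$. By (3), $D^*_\rho\le D^*_{1/b}\le D_{0,b}<D^*$.

**Part (c).** Let $M^0$ be the law under which the $U_i$ are i.i.d. Bernoulli$(c)$ and $Z\sim P_U$ given $U$. Write $\pi^0$ for its $U$-marginal and $\mathbf E_0$ for its expectation. It is $\rho_c$-admissible and $J(M^0)=0$, so $D^*_\rho=0$ for $\rho\ge\rho_c$. Positivity below $\rho_c$ will follow from the expansion and monotonicity.

Put $\rho=(1-t)\rho_c$, and define
$$Y_i=\frac{U_i-c}{\sqrt{c(1-c)}},\qquad\psi=\sqrt{c(1-c)}\,\frac{p-q}{cp+(1-c)q},\qquad\psi_i=\psi(Z_i),$$
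with $\psi=0$ where $p=q=0$. These variables are bounded. Direct calculation gives
$$\mathbf E_0[Y_i\mid Z]=\psi_i,\qquad\mathbf E_0[\psi_i\mid U]=\chi Y_i,\qquad\mathbf E_0\psi_i^2=\chi,$$
and
$$\mathbf 1\{U_i\ne U_{i+1}\}=\tfrac12\rho_c(Y_i-Y_{i+1})^2. \tag{11}$$
Fix a length $l\ge2$. The constants below may depend on $l$, and all limits are taken as $t\downarrow0$.

*Upper bound.* On blocks of length $l$, put $dM=(1+\lambda H)\,dM^0$, where
$$H=\sum_{i<l}(Y_iY_{i+1}-\psi_i\psi_{i+1}),\qquad\lambda=\frac{l\,t}{(l-1)(1-\chi^2)}.$$
Since $\mathbf E_0[H\mid Z]=0$, this is a probability law for small $t$, and $Z$ remains i.i.d. under it. The $U$-marginal $\pi$ has density $1+\lambda\bar H$ with respect to $\pi^0$, where $\bar H=(1-\chi^2)\sum_{i<l}Y_iY_{i+1}$. Hence $\mathbf E_MY_i=0$ and $\mathbf E_MY_iY_{i+1}=\lambda(1-\chi^2)$.

Concatenate any number of independent copies of $M$. A change occurs at each junction with probability $\rho_c$, so (11) shows that the concatenation is $\rho$-admissible. Since $D_{\rho,b}\to D^*_\rho$, we get $D^*_\rho\le J(M)/l$.

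We have $\mathbf E_0H^2=(l-1)(1-\chi^2)$ and $\mathbf E_0\bar H^2=(l-1)(1-\chi^2)^2$. By the chain rule,
$$J(M)=D(M\|M^0)-D(\pi\|\pi^0)=\tfrac12\lambda^2(l-1)\chi^2(1-\chi^2)+O(\lambda^3).$$
Thus
$$D^*_\rho\le\frac l{l-1}\cdot\frac{\chi^2t^2}{2(1-\chi^2)}+O(t^3). \tag{12}$$

*Lower bound.* For each small $t$, choose $b\ge t^{-2}$ and a $\rho$-admissible $M$ of length $b$ with $J(M)/b\le D^*_\rho+t^3$. Let $\bar M$ be the average of the laws of its $b-l+1$ windows of length $l$.

The functional $J$ is convex. It is also superadditive over disjoint windows, because each $P_u$ is a product measure. The windows split into $l$ families of disjoint windows, so
$$J(\bar M)\le\frac{l\,J(M)}{b-l+1}\le(1+o(1))\,l\,(D^*_\rho+t^3). \tag{13}$$
Under $\bar M$ we have $Z\sim R^l$ for some $R$. Admissibility and (11) give
$$\mathbf EY_i=O(t^2),\qquad\mathbf EY_iY_{i+1}\ge t-O(t^2). \tag{14}$$

Let $\bar\pi$ be the $U$-marginal of $\bar M$, and let $W$ be the law with $U\sim\bar\pi$ and $Z\sim P_U$ given $U$. By (12), (13) and Pinsker's inequality, $\bar M-W\to0$ in total variation. Put $\mu=\int\psi\,dR$. Comparing the means of $\prod_{i\in I}\psi_i$ under the two laws gives
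$$\mu^{|I|}=\chi^{|I|}\,\mathbf E\prod_{i\in I}Y_i+o(1)$$
for every nonempty $I\subset\{1,\dots,l\}$. Taking $|I|=1$ shows that $\mu\to0$. All these moments of $Y$ therefore tend to zero, which means that $\bar\pi\to\pi^0$.

Put $G=\sum_{i<l}(\psi_i-\mu)(\psi_{i+1}-\mu)$. Then $\mathbf E_{\bar M}G=0$, while (14) gives
$$\mathbf E_WG=\sum_{i<l}\mathbf E(\chi Y_i-\mu)(\chi Y_{i+1}-\mu)\ge(l-1)\chi^2t-O(t^2).$$
Since $\mu\to0$ and $\bar\pi\to\pi^0$, the law of total variance gives
$$\mathbf E_W\operatorname{Var}_W(G\mid U)\to(l-1)(\chi^2-\chi^4).$$
For each $u$, the Donsker–Varadhan inequality states that
$$D(\bar M_u\|P_u)\ge-\lambda\,\mathbf E_{\bar M_u}G-\log\mathbf E_{P_u}e^{-\lambda G}.$$
Take $\lambda=t/(1-\chi^2)$, expand the logarithm, and average over $u$. Since $G$ is uniformly bounded,
$$J(\bar M)\ge\lambda\,\mathbf E_WG-\tfrac12\lambda^2\,\mathbf E_W\operatorname{Var}_W(G\mid U)-O(\lambda^3)\ge(l-1)\frac{\chi^2t^2}{2(1-\chi^2)}-o(t^2).$$
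Together with (13), this gives
$$D^*_\rho\ge\frac{l-1}l\cdot\frac{\chi^2t^2}{2(1-\chi^2)}-o(t^2).$$
Since $l$ is arbitrary here and in (12), the expansion follows. ∎
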